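\documentclass[twocolumn]{proc}
\newcommand{\p}{${}'$}
\newcommand{\stage}[2]{\medskip\noindent{\bf Stage #1.} {\em #2}\par\medskip}

\begin{document}

\title{Seventy-Two Moves Suffice for Rubik's Cube, by Hand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How short a solution to Rubik's Cube can be guaranteed without a
computer?  Rokicki showed by a large computation that 25 face turns
always suffice.  We sought a simpler proof of that theorem and did not
find one.  This paper proves the weaker bound of 72 face turns, by an
elementary argument that can be checked with a pencil.  We also note
that two published, computer-generated tables give the bound of 25 for
more than 98.8\% of positions.
\end{abstract}

\section{Introduction}

Every scrambled Rubik's Cube is close to solved, but the known proofs
of this are very long calculations.  Count any quarter or half turn of
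a face as one move.  Rokicki~\cite{r25} proved that twenty-five moves
suffice, and estimated that repeating his proof would take 1,500 CPU
hours.  The exact answer, twenty, took about 35 CPU years~\cite{r20}.

Our aim was a simpler proof of the bound of twenty-five.  {\em We fall
short of that aim, and this paper does not reprove Rokicki's theorem.}
We prove, with no computer search, that every position can be solved
in at most seventy-two moves.  We divide the solution into eight
stages, each concerned with so little of the cube that it can be
analyzed directly.

The main ingredients are:
\begin{enumerate}
\item Two rules that reduce the 2,187 corner orientations to a table
of 23 lines.
\item A treatment of the corners as points of ${\bf F}_2^3$, in which
a pigeonhole argument reduces the 40,320 corner permutations to three
short calculations.
\item Ways to fix parities, and to merge neighboring sequences,
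without spending moves.
\end{enumerate}

\section{Places, Moves, and Invariants}

The faces are U, D, R, L, F, and B.  We write R, R\p, and R2 for the
clockwise, counterclockwise, and half turn of R, and read sequences
from left to right.  A position is anything reachable from the solved
cube.  A place is named by the faces it lies on.  Clockwise turns carry
edges around these cycles:
\begin{center}\small
\begin{tabular}{ll}
U: UF UL UB UR & D: DF DR DB DL\\
R: UR BR DR FR & L: UL FL DL BL\\
F: UF FR DF FL & B: UB BL DB BR
\end{tabular}
\end{center}
The edge places form three {\em slices}: $X$ between R and L, $Y$
between U and D, and $Z$ between F and B.  We number the corner places
and give them coordinates in ${\bf F}_2^3$:
\begin{center}\small
\begin{tabular}{ccc@{\qquad}ccc}
1&UBR&000&5&DFR&011\\
2&UFR&001&6&DBR&010\\
3&UFL&101&7&DBL&110\\
4&UBL&100&8&DFL&111
\end{tabular}
\end{center}
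On corners, U is $(1234)$, D is $(5678)$, and R2 is $(15)(26)$.

Orientation has its usual meaning~\cite{sing}.  Each edge is {\em
good} or {\em bad}.  A quarter turn of F or B changes the status of
the four edges it moves, and other moves change none.  The {\em twist}
of a corner, modulo 3, is the number of clockwise steps from the top
or bottom face of the cube to the corner's U- or D-colored sticker.

Three standard facts hold for the solved cube and are preserved by
every move.  The number of bad edges is even, the twists sum to zero,
and the corner and edge permutations have equal parity.

\section{Symmetry}

A rotation or reflection of the cube turns a move sequence into
another of the same length.  Within each stage we freely use the
symmetries that preserve its goal and its permitted moves.

On the corners alone, U\,D\p\ acts as a rigid quarter rotation $\rho$,
and R2\,L2, U2\,D2, and F2\,B2 act as rigid half rotations.  Thus if
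$m$ is a turn of U or any half turn, the same turn $m^*$ of the
opposite face acts on corners as $mg$ for a rotation $g$.  For
sequences $v$ and $w$ we have, on corners,
\[ v\,m^*\,(g^{-1}wg)=v\,m\,w\,g. \]
Here $g^{-1}wg$ is just $w$ with its faces renamed.  So we can multiply
the effect of $vmw$ on the corners by $g$ without lengthening it.  We
call this {\em switching} the move $m$.

\section{Bounding the Diameter}

The earliest bounds came from counting the moves in hand methods.
Figures of 277, 160, and 94 are associated with Singmaster; with
Berlekamp, Conway, and Guy; and with Conway's Cambridge group.  (We
quote these from memory; see~\cite{sing}.)
Thistlethwaite~\cite{this} reached 52 with a chain of subgroups and
computer-generated tables.  Reid~\cite{reid} reached 29 by exhausting
both phases of Kociemba's algorithm~\cite{koc}.  Larger computations
gave 26~\cite{kc}, 25~\cite{r25}, and finally 20~\cite{r20}.

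More recent work has looked for bounds that are easier to verify.
Merino and Subercaseaux~\cite{ms} obtain 36 with high statistical
confidence, though not with certainty.  Russo~\cite{russo} finds by
computer the worst cases of four human methods with a fixed starting
color, the smallest being 73.

Our stages follow Thistlethwaite's chain, and our closest predecessor
is Heise's adaptation of that chain for human solvers~\cite{heise}.
The first four stages reach Kociemba's subgroup $H$, in which all edges
are good, all twists are zero, and the four {\em middle edges} (those
that belong in $Y$) lie in $Y$.  Turns of U and D, and all half turns,
preserve $H$.  The last four stages solve a position in $H$.

\section{Orienting the Edges}

\stage{1}{Nine moves suffice to make every edge good.}

Call U, R, D, and L the {\em belt} faces.  Each has one front edge, one
back edge, and two edges in $Z$.  A belt face is {\em open} if its
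front edge is good.  If an open face contains a bad edge, one turn {\em
fills} it, bringing that edge to the front and leaving the other front
edges alone.  Let $a$ be the number of bad front edges.  By symmetry we
may start with at most $a$ bad edges at the back.

First suppose there are exactly four bad edges.  We gather them in
front in at most five moves, after which F finishes.
\begin{itemize}
\item $a=3$.  Let U be open.  The last bad edge takes one move if it is
on U, and two (starting with F2) if it is on D.  Otherwise we may take
it to be at BR and use R\p\,U\,R.  So three moves suffice.
\item $a=2$.  If an open face contains a bad edge, fill it to reach
$a=3$.  If not, and the open faces are adjacent, do F2 first.  If they
are opposite, say U and D, the bad edges occupy $Y$, and we use
R\,U\,D\p\,F2\,L2.
\item $a=1$.  Let UF be bad.  At least two edges in $Z$ are bad.  If R
and L each contain one, fill both.  Otherwise we may take them to be at
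UR and DR, and use D\p\,R\p.  Either way two moves reach $a=3$.
\item $a=0$.  The bad edges occupy $Z$.  Use R\,U\p\,D\,F2\,R2.
\end{itemize}

It remains to reach exactly four bad edges, within three moves, from
any other positive count $n$.  The move F changes $n$ by $4-2a$.
\begin{itemize}
\item $n=2$.  At most one belt turn gives $a=1$.  Then do F.
\item $n=6$.  We arrange $a=3$ and do F.  If $a=4$, any belt face has a
good edge to turn to the front.  If $a=2$, at most three places behind
the front miss both open faces, so one of those faces can be filled.
If $a=1$, all of $Z$ is bad and we fill two faces as above.
\item $n=8$.  We arrange $a=4$ and do F.  If $a=3$, fill the open face,
doing F2 first if that face holds all four good edges.  If $a=2$, all
of $Z$ is bad.  Filling one open face disturbs at most one edge of the
other, so we can fill both.
\item $n=10$.  If exactly one good edge is in $Z$, do F\,B.  Otherwise
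arrange this first, by a quarter turn of a belt face containing just
one good edge.  If there is no such face, we may take the good edges to
be at UF and UB, and use F\,U\,B.
\item $n=12$.  Do F\,B.
\end{itemize}

\section{Orienting the Corners}

This section uses no quarter turn of F or B, so the edges stay good.

\stage{2}{Three moves suffice to put middle edges at both FL and BL, or
at both FR and BR.}

If the top and bottom layers each hold a middle edge, turn these to UL
and DL and do L.  Otherwise say the bottom holds none.  Unless we are
done, $Y$ holds at most two, so the top holds at least two.  Some
middle edge lies on L or R, say on L.  Turn L to take it to DL.  A
middle edge remains on top; turn it to UL and do L.

We assume from now on that the pair is on the left.  Otherwise the next
two stages are reflected.

\stage{3}{Eleven turns of U, D, and R suffice to make every twist
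zero.}

These turns do not touch FL or BL.  List the twists in places 1 through
8 as two cyclic words $abcd|efgh$.  The moves give
\begin{center}
\begin{tabular}{ll}
U&$dabc\,|\,efgh$\\
D&$abcd\,|\,hefg$\\
R&$(b{+}1)(e{-}1)cd\,|\,(f{+}1)(a{-}1)gh$\\
R\p&$(f{+}1)(a{-}1)cd\,|\,(b{+}1)(e{-}1)gh$\\
R2&$efcd\,|\,abgh$.
\end{tabular}
\end{center}
Two symmetries are available.  A half rotation exchanges the words.
The front-to-back reflection gives $badc|fehg$ with every entry
negated.

\begin{table}\begin{center}\small
\begin{tabular}{rcllr}
row&twists&moves&to row&total\\ \hline
1&$1200|1200$&R&done&1\\ \hline
2&$0100|1001$&R\p\,D&1&3\\
3&$1000|0101$&R\,D&1&3\\
4&$0100|1220$&R2\,D\p&1&3\\
5&$1000|0212$&R\,D2&1&3\\
6&$1000|0002$&R\p\,D2&5&5\\
7&$1000|1121$&R\,D\p&5&5\\
8&$0100|0221$&R2\,D&5*&5\\
9&$0100|2222$&R\p\,D2&7*&7\\ \hline
10&$0000|1212$&R2\,D2&1&3\\
11&$0000|0111$&R2\,D&2&5\\
12&$0000|1002$&R\,D2&5&5\\
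13&$0000|1020$&R\,U&4&5\\
14&$0000|1200$&R\,D2&6&7\\
15&$0000|1221$&R\,U&8&7\\ \hline
16&$1101|1101$&R\,U\,D&1&4\\
17&$0101|1111$&R\,U\,R\,D&2&7\\
18&$1111|1121$&R\,U\,D2\,R\p\,U\,D\p&1&7\\
19&$1212|1212$&R\,U2\,D2&1&4\\
20&$2211|2211$&R\,U2\,D2&16&7\\
21&$1212|1221$&R\,U2\,D\,R2\,D2&5&8\\
22&$2212|1121$&R\,U2\,R\,U\p\,D\p&5&8\\
23&$1111|2222$&R2\,D2&20&9
\end{tabular}
\caption{Removing twists.  A star marks the reflection of a row.  The
last column counts the moves used to reach $0000|0000$.}
\label{twist}
\end{center}\end{table}

If a word has at least three zeros, eight moves suffice.  Indeed, by
symmetry the top word is a rotation of 0001 or is 0000.  Rows 2--9 of
Table~\ref{twist} cover the eight cyclic words of sum 2.  Rows 10--15
cover those of sum 0, apart from 0000 and the reflection 0222 of 0111.
Aligning the layers with a row costs at most two moves.  It costs at
most one for those of these rows with total 7, since each has a
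constant word.

Each of the following rules produces three zeros in one word within
three moves, for a total of eleven.
\begin{enumerate}
\item Suppose a word has two adjacent zeros.  Put them at $c$ and $d$.
Unless the other word is 0000, put a 1 at $e$ and do R, or put a 2 at
$f$ and do R\p.
\item Suppose one word contains $20$ or $2{*}0$, where $*$ is any
entry, and the other contains a 1.  Put that 2 at $b$ and the 1 at $e$,
and do R.  By reflection, the rule also applies if one word contains
$01$ or $0{*}1$ and the other contains a 2.
\end{enumerate}

Suppose neither rule applies.  If there is a zero, let the top word be
$0pqr$, with $p,r\ne0$.  It contains one of the four patterns in rule~2
(use $q$ if $q\ne0$, and $p$ otherwise).  By reflection let the pattern
be $01$ or $0{*}1$.  The bottom then has no 2, so it is 0101, 0111, or
1111.

In the first two cases the bottom contains 01, so the top has no 2
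either, and the sum forces $0111|0111$.  In the third case the top
avoids $20$ and $2{*}0$, so $r=1$ and $q\ne2$, and the sum forces
$0101|1111$.  These are rows 16 and 17.

If there is no zero, the number of 2's is one, four, or seven.  Up to
symmetry these cases are rows 18--23.  Each of rows 16--23 takes at
most $2+9$ moves, including alignment.

\stage{4}{Eight more moves suffice to reach $H$.}

If two middle edges are outside $Y$, bring them to UL and DL.  This
takes at most two moves if they are in different layers.  If they share
a layer, turn that layer, do L2, and turn it again.  Now do
L\,U2\,D2\,R.

If just one is outside, we may assume the place it must fill is FR.
Bring it to UL or DL, and then to FL by a quarter turn of L.  The middle
edges are now at FL, BR, UL, and DL.  Finish with
U\,D\p\,F2\,U\p\,D\,L.

In both cases the first quarter turn of L moves the U or D stickers of
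four corners to the front and back.  The last move turns the same four
stickers back to the top and bottom.  The other corners are never
twisted.

\section{Permuting the Corners}

The odd-numbered corners form a plane in ${\bf F}_2^3$, and the
even-numbered corners form the parallel plane.  These are the two {\em
tetrads}.  Let $N$ be the group of affine permutations that take
tetrads to tetrads, and let $C$ be the subgroup that preserves each.
Every half turn acts as an element of $C$, while $\rho$ lies in $N$ but
not in $C$.

Every bijection between two four-point planes is affine.  So an element
of $C$ is specified by an arbitrary permutation of the odd tetrad,
together with an arbitrary even image for one even corner.

\stage{5}{Eleven moves preserving $H$ suffice to bring the corner
permutation into $C$.}

Label each corner by its home place, and now let the two cyclic words
list labels.  A {\em round} exchanges two consecutive entries of one
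word with two consecutive entries of the other, keeping their order.
Any round takes at most two moves: turn U until both pairs lie on one
side face, and give that face a half turn.

Call a state {\em paired} if its words split into four consecutive
pairs $(p,p+u)$, where $u$ is fixed and $p$ runs over a tetrad.  We
claim that five rounds reach a paired state.  The claim is unaffected
by exchanging the words or by relabeling with an element of $N$.

First we make both words planes, in at most one round.  The words have
the same sum $s$, and they are planes exactly when $s=0$.  Suppose
$s\ne0$.  No two entries of a word differ by $s$, since the other two
would then be equal.  So each word runs through all four elements of
${\bf F}_2^3/\langle s\rangle$, and the sums of its consecutive pairs
fall in two of the three nonzero classes.  Some class $\{u,u+s\}$
therefore occurs in both words.  Complementary pairs in a word have
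sums differing by $s$.  Hence we can exchange a top pair of sum $u$
with a bottom pair of sum $u+s$, which makes both sums zero.

Suppose the planes are not the tetrads.  Each then has two odd and two
even labels, and after relabeling by $C$ the top is $\{1,2,3,4\}$.  Call
a word {\em alternating} if its odd and even labels alternate.  We use
four elements of $N$ to relabel further:
\begin{itemize}
\item R2\,L2 $=(15)(26)(37)(48)$ exchanges the two sets of labels.
\item R2\,F2\,R2 $=(13)(68)$ reverses the alternating words.
\item $\rho=(1234)(5876)$ fixes the alternating words and permutes the
four other top words cyclically.
\item D2 $=(57)(68)$ fixes the top, and takes 5786 to 5687 and 5867 to
5768.
\end{itemize}

\begin{table*}\begin{center}
\begin{tabular}{cc@{\qquad}cc@{\qquad}cc}
state&exchange&state&exchange&state&exchange\\ \hline
$1243|5687$&24, 75&$1243|5768$&43, 57&$1243|5678$&43, 67\\
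$1753|2468$&53, 24&$1257|4368$&71, 36&$1267|4385$&71, 43\\
$1724|5368$&41, 36&$2536|7184$&25, 18&$2643|7185$&26, 18\\
$7236|1854$&&$1836|7254$&&$4318|2657$&43, 72\\
&&&&$7218|3654$&
\end{tabular}
\caption{Three sequences of rounds on cyclic words.  Each ends with the
pairs 18, 36, 54, and 72, for which $u=111$.}
\label{rounds}
\end{center}\end{table*}

If neither word alternates, we may thus assume $1243|5687$ or
$1243|5768$, and Table~\ref{rounds} finishes in three rounds.  If just
one alternates, we may assume $1243|5678$, which takes four.  If both
alternate, we may assume $1234|5678$, which is paired, or $1234|5876$.
One round takes the latter to $1265|8734$.  These are two planes
neither of which alternates, so three more rounds suffice.

If the planes are the tetrads, the consecutive sums in each word take
two of the three values 011, 101, 110.  Exchange two pairs with the
same sum.  Both words remain planes, and each now has two odd labels
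followed by two even ones.  Again three more rounds suffice, and the
claim is proved.

From a paired state, at most one turn of U puts the pairs in places 12,
34, 56, 78, or in the images of those places under $\rho$.  In the
first case the map from places to labels takes the odd tetrad onto a
tetrad, and turns addition of 001 into addition of $u$.  It is
therefore in $N$.  The second case differs by $\rho$.

We have reached $N$ in at most eleven moves.  If the result is not in
$C$, switch one quarter turn of U, which multiplies the result by
$\rho^{\pm1}$.  If we used no quarter turn, the corners were in $N$ but
not in $C$ from the start, and U\,D\p\ alone suffices.

\section{Separating the Slices}

\stage{6}{Eight moves preserving $H$ suffice to put every edge in its
own slice, with the corners in $C$ and the odd tetrad evenly permuted.}

Call an edge {\em astray} if it is in the wrong slice.  The slices $X$
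and $Z$ hold the same number $k$ of such edges.  Each sequence below
changes the slice of exactly the edges that start in the places shown.
\begin{center}\small
\begin{tabular}{cll}
$k$&sequence&places in $X$ and $Z$\\ \hline
1&U\,R2\,F2\,R2\,U\p&UR, DF\\
2&U\,R2\,L2\,D\p&UR, UL, DF, DB\\
3&U\,R2\,F2\,R2\,F2\,B2\,D\p&all but UL, DB\\
4&U\,R2\,L2\,F2\,B2\,U\p&all
\end{tabular}
\end{center}
On corners the first is $(24)(68)$, which adds 101 to the even tetrad
and so lies in $C$.  The third is $(24)(68)$ followed by a rigid half
rotation, and the other two are rigid half rotations.  So all four keep
the corners in $C$.  We set them up with half turns, which change no
edge's slice.

If $k$ is 1 or 3, each of $X$ and $Z$ has one exceptional edge.  At
most one half turn puts these in different layers, and up to symmetry
they are then in the listed places.

If $k=2$, the astray pair in each slice is horizontal, vertical, or
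diagonal.  We want two horizontal pairs in different layers.  If they
are horizontal in the same layer, use F2\,B2.  A diagonal pair can be
made horizontal, in either layer, by one half turn that leaves the
other pair alone.  Treat the diagonal pairs first.  Then U2 makes any
vertical pairs diagonal, and we treat those.  This takes at most three
moves.

The totals for $k=1,2,3,4$ are at most 6, 7, 8, and 6.  Finally, every
half turn acts on the odd tetrad as a transposition.  If that tetrad is
oddly permuted, append U2 or D2.  This merges with the last quarter
turn or, when $k=0$, is the only move of the stage.

\section{Finishing the Cube}

\stage{7}{Six half turns suffice to solve the corners and leave each
slice evenly permuted.}

Write $x$, $y$, $z$ for R2, U2, B2.  They fix corner 8 and act on the
odd tetrad as $(15)$, $(13)$, $(17)$.  So they generate the stabilizer
of 8 in $C$, which is a copy of $S_4$.  The three rigid half rotations
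and the identity form a group $V$, which is transitive on the even
tetrad and acts evenly on the odd one.  The corner permutation we must
perform is therefore $cg$, with $c$ an even element of this $S_4$ and
$g\in V$.

This also shows that half turns generate $C$, so its elements are even
permutations of the eight corners.  The parities of the three slices
therefore sum to zero.

The {\em type} of a sequence of half turns is $(n_x,n_y,n_z)$, the
numbers of turns on the three axes modulo 2.  The sequence changes the
parities of $X$, $Y$, and $Z$ by $n_y+n_z$, $n_x+n_z$, and $n_x+n_y$.
So one of the types 000, 110, 101, 011 makes all three slices even.

Up to renaming the letters, $c$ is the identity, $xy$ (six elements),
$xyzx$ (two), or $xyzy$ (three).  The rows below express these four
elements in all four types.
\begin{center}\small
\begin{tabular}{llll}
000&110&101&011\\ \hline
$xxyy$&$xyxyxy$&$xzxzxz$&$yzyzyz$\\
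$yxyx$&$xy$&$xzyzyz$&$zxzxzy$\\
$xzyzyx$&$xyxzxz$&$yxyxzx$&$xyzx$\\
$yxzyxz$&$xzyz$&$xyzy$&$yxyxzy$
\end{tabular}
\end{center}
Switching a half turn multiplies the result by the half rotation about
its axis, and does not change the type.  Every entry uses at least two
axes, so at most two switches supply the factor $g$.

\stage{8}{Sixteen more moves suffice to solve the cube.}

We must perform an even permutation in each slice and change nothing
else.  Consider $X$, and let $T=T_X$ be R\,L\p.  This rotates the
sixteen corners and edges outside $X$ rigidly, and each power of it
costs at most two moves.  Given distinct faces $P$ and $Q$ meeting $X$,
choose $j$ so that the rotation $T^j$ carries $P$ to $Q$.  The six-move
{\em block}
\[ P^2\;T^j\;Q^2\;T^{-j} \]
restores everything outside $X$.  Inside $X$ it exchanges the two edges
on $P$ and then the two on $Q$, flipping none.

Blocks give all eight 3-cycles and two of the three double
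transpositions.  The third, $\delta$, exchanges diagonally opposite
edges.  It is a block times the inverse of a block, which after
cancellation is the eight-move sequence
U2\,R2\,L2\,D2\,B2\,R2\,L2\,F2.  The same constructions apply to $Y$
and $Z$.

If some slice is already solved, we need at most $8+8$ moves.

Next suppose that no slice is solved and none needs $\delta$.  We need
three blocks, and they commute.  Each ends by turning both faces on its
own axis $i$, and begins with a half turn on some other axis $f(i)$.
Since $f$ has no fixed point, there is an $i$ for which $f(f(i))$,
$f(i)$, and $i$ are distinct.  Perform the blocks in that order.  The
first moves of the second and third blocks merge with the moves before
them, leaving at most $18-2$.

Finally suppose that no slice is solved and some slice needs $\delta$.
The sequence $T_X^2T_Y^2T_Z^2$ performs $\delta$ in every slice and
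fixes the corners.  So the required permutation is
$\pi_X\pi_Y\pi_Z\,T_X^2T_Y^2T_Z^2$, where each $\pi_i$ is an even
permutation of slice $i$, none is $\delta$, and at least one is
trivial.  Rewrite this as
\[ (b_XT_X^2)\,(b_YT_Y^2)\,(b_ZT_Z^2), \]
where $b_i$ is $\pi_i$ conjugated by the preceding squares.  Those
squares act on slice $i$ as double transpositions, which commute with
$\delta$.  So each $b_i$ is a block or is trivial, and at least one is
trivial.  Since $T_i^2$ merges with the end of its block, we need at
most $6+6+2$ moves.

\section{Correctness}

The eight stages rely on no computer result, and they have not been
checked by machine.  Besides the arguments in the text, a reader has
three kinds of calculation to confirm:
\begin{enumerate}
\item The short sequences in Stages 1, 4, 6, and 8, which can be traced
with the cycles in Section~2.
\item Table~\ref{twist}, which uses only the five formulas in Stage~3.
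\item The ten exchanges in Table~\ref{rounds}, and the products of
transpositions in Stage~7.
\end{enumerate}

\section{Results}

Adding the eight stages shows that {\em every position of Rubik's Cube
can be solved in at most}
\[ 9+3+11+8+11+8+6+16=72 \]
{\em moves.}  We know of no smaller bound with a complete proof that
uses no computer.

For twenty-five moves we have only a routine consequence of two
published computer searches.  Let $n_k$ be the number of cosets $Hg$
whose shortest route into $H$ has $k$ moves.  Let $t_j$ be the number of
positions in $H$ that need at least $j$ moves when only moves preserving
$H$ are allowed.  Winter~\cite{winter} computed the $n_k$, and
Reid~\cite{reid} confirmed them and computed the distribution on $H$.
Their tables give $n_k=0$ for $k>12$, $t_j=0$ for $j>18$, and
\begin{center}
\begin{tabular}{rrr}
$k$&$n_k$&$t_{26-k}$\\ \hline
8&124,946,368&1,352\\
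9&821,605,960&1,576,960\\
10&1,199,128,738&225,635,956\\
11&58,202,444&3,834,367,770\\
12&476&11,007,293,564
\end{tabular}
\end{center}
Fix a shortest route for each coset.  It maps that coset bijectively
onto $H$.  So at most $\sum_k n_kt_{26-k}<5\cdot10^{17}$ positions need
more than 25 moves, out of more than $4.3\cdot10^{19}$.  Given these
tables, 25 moves suffice for more than 98.8\% of positions.

The difficulty of Rokicki's theorem lies in the remaining positions.
The tables do not say whether a position that fares badly on one route
into $H$ must fare well on another, and we have found no way to show
this without a large search.

\section{Acknowledgements}

The plan of the solution is due to Thistlethwaite and, for hand
solving, to Heise.  Passing through three oriented corners in Stage~3
follows the spirit of Guimond's method for the $2\times2\times2$ cube.
Absorbing a half turn into a final quarter turn is a device of Reid's.
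The group $C$ is the familiar corner group of the half turns.
Switching, and short sequences like those in Stages 4, 6, and 8, are
common knowledge among fewest-moves solvers.  Our contribution is the
reductions and the worst-case count.

\end{document}
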